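# Variable selection with exact error control in partially linear quantile regression: the optimal rate, up to logarithms, for every bounded convex nuisance class

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study variable selection in partially linear quantile regression with responses missing at random. False selections must be controlled exactly: at every sample size, for every design, and for all independent errors with the prescribed quantile. Let the nuisance function range over any known, uniformly bounded convex class, and let $k(w)$ be its fat-shattering dimension at scale $w$, divided by $n$ and truncated at one. We show that the smallest detectable coefficient and the optimal length of an exact confidence interval are, up to logarithmic factors,
$$n^{-1/2}+\sup_{w>0}\min\{w,\ (wk(w))^{1/2},\ k(w)^{3/4}\}.$$
Performance is measured in the worst case over regular laws. These have a bounded nondegenerate regressor, arbitrarily distributed nuisance covariates, and a Lipschitz error density whose value at the quantile does not depend on the covariates. The lower bound already holds at Gaussian errors. For a Hölder nuisance function of one variable and a fixed number of covariates, the root-$n$ rate is attainable if and only if the smoothness exceeds one. For Lipschitz and for monotone functions, the exact order is $n^{-1/2}(\log n)^{3/4}$.

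**Keywords:** Quantile regression, Partially linear model, Variable selection, Finite sample inference, Fat-shattering dimension.

**2000 AMS Classification:** 62G08, 62G15, 62C20

## 1. Introduction

Quantile regression goes back to Koenker and Bassett [1]. One of its attractions is that it specifies nothing about the errors except the position of one quantile. We consider the partially linear model
$$Y_i=X_i^T\beta+\theta(U_i)+\varepsilon_i,\qquad P(\varepsilon_i\le0\mid X_i,U_i)=\tau,\qquad i=1,\dots,n, \tag{1.1}$$
where $\beta\in\mathbb R^p$ and the function $\theta$ are unknown. The response is observed only when an indicator $\delta_i$ equals one, and it is missing at random:
$$\delta_i \text{ and } Y_i \text{ are independent given } (X_i,U_i). \tag{1.2}$$

For model (1.1), Lee [2] constructs an efficient estimator of $\beta$, and Lv and Li [3] give confidence regions when responses are missing. Tang and Zhao [4] propose two penalized empirical likelihood selection methods built on residual signs. When $\theta$ has smoothness $r>1/2$, they state root-$n$ consistency for the first method and sparsity for both. They assess the methods by their false selection rates, and the second method is meant to stop the nonparametric fit from disturbing the selection. This raises a basic question. If false selections are to be controlled without further assumptions on the errors, how much must the nonparametric component cost?

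Such control is possible because the signs of the errors have a known distribution given the design. Chernozhukov, Hansen and Jansson [5] and Coudin and Dufour [6] use this fact to construct finite sample confidence regions in parametric models, and project them onto single coordinates. These are the closest earlier procedures, but the two papers do not determine how short an interval for one coefficient can be. In other problems, finite sample validity ranges from free to very costly. Romano and Wolf [7] show that it is asymptotically free for the mean of a bounded variable. Barber [8] and Medarametla and Candès [9] show that intervals for an unrestricted regression function or conditional median need not shrink at all.

This paper answers the question, up to logarithmic factors, for every uniformly bounded convex nuisance class. The answer depends on the class only through its fat-shattering dimension. Validity is required conditionally on the design and for arbitrary independent errors. Length and power are evaluated in the worst case over regular laws, whose error densities are Lipschitz and have a common value at the quantile.

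The critical growth of the dimension turns out to be $w^{-1}$. The familiar condition $r>1/2$ corresponds to growth slower than $w^{-2}$. For fixed $p$ and $U\in[0,1]$, the optimal lengths are as follows.

| Class of $\theta$ | Optimal length of an exact interval |
|---|---|
| Hölder ball, $r>1$ | of order $n^{-1/2}$ |
| Lipschitz ball, or bounded and monotone | of order $n^{-1/2}(\log n)^{3/4}$ |
| Hölder ball, $r<1$ | $n^{-r/(r+1)}$, up to logarithms |

The main work lies in the lower bounds, which apply to all exact procedures, whether or not they use signs. We approximate a mixture of Gaussian alternatives by a *signed* combination of null laws. We then realize that combination, up to a negligible error, as a true mixture of null laws with independent but unequally distributed errors. In the critical case we use the up-right matching theorem to hide a coefficient in the random fluctuations of the sample.

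Section 2 gives the procedure and the general characterization. Section 3 treats smooth and monotone components. Section 4 contains the conditions and all proofs.

## 2. Variable selection via localized sign tests

Fix a coordinate $j$. Write $x_i=X_{ij}$, collect the other covariates and $U_i$ in $Z_i$, and from now on write $\beta$ for the scalar $\beta_j$. Then (1.1) is a special case of
$$Y_i=\beta x_i+g(Z_i)+\varepsilon_i,\qquad |x_i|\le1,\quad|\beta|\le1,\quad g\in\mathcal G, \tag{2.1}$$
where $\mathcal G$ is a known class of functions with values in $[-B,B]$. The class may depend on $n$. We fix $\tau\in(0,1)$ and $\alpha\in(0,1/4)$, and call $(\delta_i,x_i,Z_i)_{i\le n}$ the design.

**2.1. Definition.** An interval is *exact* if it covers $\beta$ with probability at least $1-\alpha$ for every fixed design, every $(\beta,g)$, and all independent errors with $P(\varepsilon_i\le0)=\tau$. A test of $\beta=0$ is *exact* if its level is at most $\alpha$ in the same sense. Randomization is allowed.

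A set $\{z_1,\dots,z_K\}$ is $w$-shattered by $\mathcal G$ if there are levels $r_1,\dots,r_K$ such that, for every $e\in\{-1,1\}^K$, some $g\in\mathcal G$ satisfies $e_l\{g(z_l)-r_l\}\ge w$ for all $l$. Let $\mathrm{fat}(w)$ be the supremum of the sizes of such sets, and put
$$k(w)=\min\{\mathrm{fat}(w)/n,\,1\},\qquad \Gamma_n=\sup_{w>0}\min\{w,\ (wk(w))^{1/2},\ k(w)^{3/4}\}. \tag{2.2}$$
We also write $\gamma=\max(\Gamma_n,n^{-3/4})$ and $s=\gamma^{2/3}\log n$.

We now construct an exact interval. Vectors are indexed by the respondents, with $\langle a,a'\rangle=n^{-1}\sum_i\delta_ia_ia_i'$ and $\|a\|^2=\langle a,a\rangle$. We identify $g$ with the vector $(g(Z_i))$. Let
$$\mathcal Q=\{bx+g:|b|\le1,\ g\in\mathcal G\},\qquad \psi_i(q)=\tau-I(Y_i\le q_i).$$
Let $\mathcal N\subset\mathcal Q$ be a smallest $s$-net in the maximum norm, and let $\bar q$ denote a point of $\mathcal N$ nearest to $q$.

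The weight vector $v$ is the $\|\cdot\|$-projection of $x$ onto the closed convex set
$$\Big\{v:\ \max_i|v_i|\le2,\quad |\langle v,g-g'\rangle|\le C_0(s\|g-g'\|+s^2+\gamma)\ \text{ for all }g,g'\in\mathcal G\Big\}. \tag{2.3}$$
The constant $C_0$ depends only on $B$ and is fixed in Lemma 4.2. Let $c(v)$ be the $(1-\alpha+\alpha/n)$-quantile of $|\langle v,\tau-\omega\rangle|$, where the $\omega_i$ are independent Bernoulli$(\tau)$ variables. Put $t_n=\{\log(n|\mathcal N|/\alpha)/(2n)\}^{1/2}$.

We retain a pair $(b,g)$ if $q=bx+g$ satisfies
$$\langle\psi(q),q'-\bar q\rangle\le t_n\|q'-\bar q\|\ \text{ for all }q'\in\mathcal N,\qquad\text{and}\qquad|\langle v,\psi(q)\rangle|\le c(v). \tag{2.4}$$
Let $\hat I$ be the closed convex hull of the retained values of $b$. An empty interval has length zero.

Spending a small part of the level on locating the nuisance parameter follows Berger and Boos [10]. The pairwise comparisons follow Birgé [11], and (2.3) is a balancing device of the kind studied by Hirshberg and Wager [12]. We make no claim of computational efficiency.

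A law is called *regular* if it satisfies conditions C1–C4 in Section 4. In brief, the observations are independent and identically distributed, (1.2) holds, the error density is Lipschitz with a constant value $f_0$ at zero, and
$$\sigma^2=E[\delta\{x-E(x\mid Z,\delta=1)\}^2]$$
is bounded away from zero. The Wald interval for the model with an unrestricted function $g$ has asymptotic length
$$\ell_n=\frac{2\Phi^{-1}(1-\alpha/2)\sqrt{\tau(1-\tau)}}{f_0\sigma\sqrt n}.$$

**2.2. Theorem.** *In model (2.1), the interval $\hat I$ is exact. If conditions C1–C4 hold, then with probability at least $1-C/n$,*
$$|\hat I|\le\ell_n+C(\Gamma_n+n^{-3/4})(\log n)^{5/2}.$$

The next theorem shows that no procedure can avoid the term $\Gamma_n$. Let $\varphi_\tau$ be the normal density with variance one and $\tau$-quantile zero. A *Gaussian law* is a law of the form (2.1) with no missing responses, under which $x$, $Z$ and $\varepsilon$ are independent, $x$ is uniform on $\{-1,1\}$, and $\varepsilon$ has density $\varphi_\tau$.

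**2.3. Theorem.** *Suppose that $\mathcal G$ is convex and $n\ge4$. There is $c>0$, depending only on $\tau$, with the following property. For every exact test of $\beta=0$ and every*
$$0\le b\le c\,\Gamma_n(\log n)^{-11},$$
*there is a Gaussian law with $\beta=b$ under which the test rejects with probability at most $\alpha+1/n$.*

Define the optimal length $\Lambda_n(\mathcal G)$ as the infimum of those $\ell$ for which some exact interval has length at most $\ell$ with probability at least $1/2$ under every regular law.

**2.4. Corollary.** *For all large $n$, uniformly over convex classes satisfying C1,*
$$c\{n^{-1/2}+\Gamma_n(\log n)^{-11}\}\le\Lambda_n(\mathcal G)\le C\{n^{-1/2}+\Gamma_n(\log n)^{5/2}\}.$$

**2.5. Remark.** For fixed $p$, construct the interval for each coordinate with $\alpha/p$ in place of $\alpha$, and select the variables whose intervals exclude zero. The probability of any false selection is then at most $\alpha$, for every design and all independent errors with $\tau$-quantile zero as in Definition 2.1. Under a regular law, a coefficient larger in absolute value than the corresponding bound in Theorem 2.2 is selected with probability at least $1-\alpha/p-C/n$. Conversely, every selection rule with this guarantee gives an exact test, so Theorem 2.3 applies to it.

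Our lower bounds use validity conditional on the design. They make no assertion about procedures that are valid only asymptotically, or only on average over a random design.

## 3. Variable selection with a smooth or monotone component

We return to (1.1) with $p$ fixed, and with all linear covariates and coefficients in $[-1,1]$. For a class $\Theta$, let $\mathcal G(\Theta)$ consist of the sums of a function in $\Theta$ and the linear term in the other $p-1$ covariates. The Hölder ball of order $r$ consists of the functions whose derivatives of orders $0,\dots,\lceil r\rceil-1$ are bounded by one, the highest of them being Hölder with exponent $r+1-\lceil r\rceil$ and constant one.

**3.1. Theorem.** *Suppose that $\mathcal G$ is a fixed convex class satisfying C1, and that $\mathrm{fat}(w)\asymp w^{-a}$ as $w\to0$.*

*(i) If $a<1$, then $|\hat I|\le\{1+o(1)\}\ell_n$ with probability tending to one, uniformly over regular laws.*

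*(ii) If $a>1$, then $\Lambda_n(\mathcal G)$ equals $n^{-1/(1+a)}$ up to logarithmic factors.*

*If $\Theta$ is the Hölder ball of order $r$ on $[0,1]^d$, these conclusions hold for $\mathcal G(\Theta)$ with $a=d/r$.*

The next theorem settles the boundary case for a scalar $U$. There $\Gamma_n\asymp n^{-1/2}$, so the theorem also shows that the logarithms in Corollary 2.4 cannot all be removed.

**3.2. Theorem.** *Let $\Theta$ be the class of $1$-Lipschitz functions, or the class of nondecreasing functions, from $[0,1]$ to $[-1,1]$. Then*
$$\Lambda_n(\mathcal G(\Theta))\asymp n^{-1/2}(\log n)^{3/4},$$
*and $\hat I$ attains this order.*

*Moreover, consider the Gaussian law with $U$ uniform, the other covariates zero, and $\theta=\theta_0$, where $\theta_0=0$ in the Lipschitz case and $\theta_0(u)=u-1/2$ in the monotone case. There is $b_n\asymp n^{-1/2}(\log n)^{3/4}$ such that every exact test has power at most $\alpha+o(1)$ at $\beta=b_n$.*

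For scalar $U$, Theorems 3.1 and 3.2 show that the root-$n$ rate is attainable over a Hölder ball if and only if $r>1$.

**3.3. Remark.** Suppose that $\Theta$ consists of splines of fixed order with $K\le n$ knots and B-spline coefficients in $[-1,1]$. Then $\mathrm{fat}(w)\asymp K$ for $w\le1$, so $\Gamma_n\asymp(K/n)^{3/4}$. Up to logarithms, exact selection can therefore afford $n^{1/3}$ knots without losing the root-$n$ rate.

The exponent $3/4$ is that of the remainder in Bahadur's representation [13]. It underlies sufficient conditions in He and Shao [14] and in Kato, Galvao and Montes-Rojas [15]. For $K$ strata of size $T$ with separate intercepts, the condition in [15] is roughly $K^2\ll T$. Asymptotic inference needs much less; see [16] and [17]. Lemma 4.4 below shows that, up to logarithms, the older condition is necessary for exact root-$n$ inference.

## 4. Proofs of Theorems

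We use the following conditions, in which $A\ge1/\varphi_\tau(0)$ is fixed.

**C1.** Model (2.1) holds, and $\mathcal G$ has a countable subclass that is dense for pointwise convergence.

**C2.** The vectors $(\delta_i,x_i,Z_i,\varepsilon_i)$ are independent and identically distributed. Given $(x,Z)$, the variables $\delta$ and $\varepsilon$ are independent, and $P(\varepsilon\le0\mid x,Z)=\tau$.

**C3.** The conditional density $f(\cdot\mid x,Z)$ of $\varepsilon$ is bounded by $A$ and is $A$-Lipschitz. Its value at zero is a constant $f_0\ge1/A$.

**C4.** $\sigma^2\ge1/A$.

The countability in C1 serves only to ensure measurability. No smoothness is required of the law of $Z$, the response probability, or $E(x\mid Z,\delta=1)$. Gaussian laws are regular, and the procedure does not use $A$, $f_0$ or $\sigma$.

Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on $\tau,\alpha,A,B$, and for the results of Section 3 also on the class. Since $|\hat I|\le2$, the length bound in Theorem 2.2 is trivial unless $s$ is below a small constant. We assume this in Lemmas 4.1–4.3. As $ns^2\ge\log^2n$, it forces $n$ to be large.

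**4.1. Lemma.** *For every design and $32\gamma\le w\le s$, both $\mathcal G$ and $\mathcal Q$ contain $w$-nets in the maximum norm of log-cardinality at most $Cns^3/w$, where $C$ depends only on $B$.*

*Proof.* We use the covering bound of Alon, Ben-David, Cesa-Bianchi and Haussler [18] in the following form. For $\epsilon\ge1/n$, the restriction of $\mathcal G$ to at most $n$ points contains an $\epsilon$-net in the maximum norm of log-cardinality at most $C\{1+nk(\epsilon/8)\}\log^2n$.

By (2.2), $k(t)\le\max(\gamma^2/t,\gamma^{4/3})$ whenever $t>\gamma$. Also $1\le n\gamma^{4/3}$. Take $\epsilon=w/2$, and discretize $b$ with mesh $w/2$. The resulting log-cardinality is at most
$$Cn\max(\gamma^2/w,\gamma^{4/3})\log^2n\le Cns^3/w.\qquad\square$$

**4.2. Lemma.** *Suppose that C1–C4 hold and that $C_0$ is large enough. With probability at least $1-C/n$,*
$$\langle v,x\rangle\ge\sigma^2/4,\qquad \langle v,x\rangle/\|v\|\ge\sigma-C(\log n/n)^{1/2}.$$

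*Proof.* Put $v_i^*=x_i-E(x\mid Z=Z_i,\delta=1)$. Given all $(\delta_i,Z_i)$, the $v_i^*$ of the respondents are independent, centered and bounded by two.

Approximate each $g$ by nets at the scales $w_l=2^{-l}s$, stopping at a scale in $[32\gamma,64\gamma)$. By Hoeffding's inequality, Lemma 4.1 and a union bound, the following hold with probability at least $1-C/n$:

- every pair in the coarsest net satisfies $|\langle v^*,g-g'\rangle|\le Cs\|g-g'\|$;
- every link between successive approximations contributes at most $Cw_l(s^3/w_l)^{1/2}$.

The links sum to at most $Cs^2$, and the last approximation error contributes at most $C\gamma$. Hence $v^*$ belongs to the set (2.3) if $C_0$ is large enough.

On this event $\|x-v\|\le\|x-v^*\|$. Another application of Hoeffding's inequality gives
$$2\langle v,x\rangle-\|v\|^2\ge2\langle v^*,x\rangle-\|v^*\|^2\ge\sigma^2-C(\log n/n)^{1/2}.$$
Both $2\langle v,x\rangle$ and $\langle v,x\rangle^2/\|v\|^2$ are at least the left side, which proves the lemma. $\square$

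Let $q^0=\beta x+g_0$ be the true quantile vector. With expectations taken given the design, put
$$G(q)=\langle v,\psi(q)-\psi(q^0)-E\psi(q)\rangle,\qquad \Omega=\sup\{|G(q)|:q\in\mathcal Q,\ \|q-q^0\|\le C_1s\}.$$

**4.3. Lemma.** *Suppose that C1–C4 hold and that $C_1$ is large enough. Given the design, with probability at least $1-C/n$, every retained $q$ satisfies $\|q-q^0\|\le C_1s$, and $\Omega\le Cs^{3/2}\log n$.*

*Proof.* By C2, given the design, the errors of the respondents are independent with densities $f(\cdot\mid x_i,Z_i)$. Denote their distribution functions by $F_i$.

For $\bar q,q'\in\mathcal N$, put $a=q'-\bar q$ and $q_i^*=\bar q_i+s\,\mathrm{sgn}(a_i)$. By Hoeffding's inequality, with probability at least $1-1/n$, all such pairs satisfy
$$\langle\psi(q^*)-E\psi(q^*),a\rangle\ge-2t_n\|a\|.$$
Let $q$ be retained, and take for $q'$ the net point nearest to $q^0$. Since $\psi_i$ is nonincreasing, $a_i\psi_i(q)\ge a_i\psi_i(q^*)$. Also $|q_i^*-q_i^0+a_i|\le2s$ and $|a_i|\le2B+2$. Hence C3 gives
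$$a_iE\psi_i(q^*)\ge a_i\{\tau-F_i(-a_i)\}-2As|a_i|\ge ca_i^2-2As|a_i|.$$
By (2.4), $c\|a\|^2\le(3t_n+2As)\|a\|$. Lemma 4.1 gives $t_n\le Cs$, and the first assertion follows.

For the second assertion, let $q^{(l)}$ be a nearest point to $q$ in a net of $\mathcal Q$ at scale $w_l=2^{-l}s$. Stop at the index $L$ with $s^{3/2}\le w_L<2s^{3/2}$. Because the densities are bounded, the variance of $n\{G(q^{(l)})-G(q^{(l-1)})\}$ is at most $Cnw_l$. If $\|q-q^0\|\le C_1s$, the variance of $nG(q^{(0)})$ is at most $Cns$. Bernstein's inequality and Lemma 4.1 bound all the corresponding increments of $G$ simultaneously by
$$C\{(w_l\cdot s^3/w_l)^{1/2}+s^3/w_l\}\le Cs^{3/2}.$$
Finally,
$$|G(q)-G(q^{(L)})|\le\frac2n\sum_i\delta_iI(|Y_i-q_i^{(L)}|\le w_L)+2Aw_L.$$
By the same two tools, the right side is at most $Cs^{3/2}$ uniformly over the finest net. There are at most $C\log n$ scales, and each exceptional probability is at most $C\exp(-\log^2n)$. $\square$

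### Proof of Theorem 2.2

*Proof.* For any design and any errors allowed in Definition 2.1, $\psi(q^0)$ has the law of $\tau-\omega$. By Hoeffding's inequality, the true parameter violates the first part of (2.4) with probability at most $\alpha/n$. It violates the second part with probability at most $\alpha-\alpha/n$. Thus $\hat I$ is exact.

Now assume C1–C4. We work on the events of Lemmas 4.2 and 4.3 and on the event $|\langle v,\psi(q^0)\rangle|\le Cs$, which also has probability at least $1-C/n$. By C3,
$$E\psi_i(q)=-f_0(q_i-q_i^0)+O((q_i-q_i^0)^2).$$
A retained pair satisfies $\|g-g_0\|\le C_1s+|b-\beta|$. Therefore (2.3) yields
$$\langle v,\psi(q)\rangle=\langle v,\psi(q^0)\rangle-f_0\langle v,x\rangle(b-\beta)+O(\Omega+s^2+\gamma+s|b-\beta|). \tag{4.1}$$
Since $\|v\|\ge\langle v,x\rangle\ge\sigma^2/4$ and $|v_i|\le2$, the Berry–Esseen theorem gives
$$c(v)=\{\Phi^{-1}(1-\alpha/2)+O(n^{-1/2})\}\|v\|\sqrt{\tau(1-\tau)/n}.$$
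As $s$ is small, (2.4) and (4.1) imply $|b-\beta|\le C(s+\Omega+\gamma)$. The last error term in (4.1) is therefore absorbed by the others. Comparing two retained pairs and using Lemma 4.2, we obtain
$$|\hat I|\le\frac{2c(v)}{f_0\langle v,x\rangle}+C(\Omega+s^2+\gamma)\le\ell_n+C(\Omega+s^2+\gamma). \tag{4.2}$$
Since $s^{3/2}\log n=\gamma(\log n)^{5/2}$, the theorem follows. $\square$

Both lower bounds use the following device. Put $\rho=\min(\tau,1-\tau)/2$. Take a positive density $p$, a bounded set $E$, a threshold $t$, and a *card* $V\in E\cup\{\partial\}$, where $\partial$ is a blank. Define a law for a response as follows:

**(K)** Put an atom of mass $\rho$ at $V$, unless $V=\partial$. Add multiples of the restrictions of $p$ to $(-\infty,t]\setminus E$ and to $(t,\infty)\setminus E$, chosen so that $(-\infty,t]$ has total mass $\tau$ and $(t,\infty)$ has total mass $1-\tau$.

Suppose that responses are drawn independently by (K), given all cards and thresholds. Then the quantile restriction holds conditionally, *whatever the joint law of the cards and thresholds*.

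**4.4. Lemma.** *There is $c>0$, depending only on $\tau$, such that the following holds. Let $D\ge1$ and $1\le m\le T$, with $D$ and $m$ integers. Let $x_1,\dots,x_m\in[-1,1]$, and suppose that*
$$0<w\le\rho T^{-1/2},\qquad0\le b\le cD^{-10}\min\{w,(w/T)^{1/2}\}.$$
*Put $J=32D^3$ and $t_j=(j-1/2)w/J$ for $1\le j\le J$. Let $P_j$ be the product law on $\mathbb R^m$ with marginal densities $p_{ij}(y)=\varphi_\tau(y-t_j-bx_i)$.*

*Then $\bar P=J^{-1}\sum_jP_j$ is within total variation distance $3e^{-D}$ of a mixture of product laws, each of which satisfies, for some $j$, $P(Y_i\le t_j)=\tau$ for all $i$.*

*Proof.* **Step 1. Local perturbations.** Let $E_k=((k-1)w/J,kw/J]$ and $a=w/(2J^2)$. We construct a function $\chi_k$, supported in $E_k$, such that
$$|\chi_k|\le2/a,\qquad\int_{-\infty}^{t_k}\chi_k=1,\qquad\int\chi_k(y)e^{(t_j-t_k)y}\,dy=0\quad(1\le j\le J). \tag{4.3}$$
Let $\mathsf S$ denote translation to the right by $a$. Apply $\prod_{j\ne k}(1-e^{-(t_j-t_k)a}\mathsf S)$ to the indicator of $(0,a]$. The result is a nonzero step function with $J$ steps of width $a$. Translate and rescale it so that a step of largest absolute height lies on $(t_k-a,t_k]$ and has height $1/a$. Then apply $1-\mathsf S$ to obtain $\chi_k$.

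Each factor annihilates one of the integrals in (4.3), and the integral up to $t_k$ telescopes to one. The support lies in $(t_k-Ja,t_k+Ja]=E_k$. This proves (4.3).

Define
$$h_{ik}=\Big(\tau-\int_{-\infty}^{t_k}p_{ik}\Big)\frac{\chi_k}{p_{ik}}.$$
Then $|h_{ik}|\le CbJ^2/w$. Since $p_{ij}/p_{ik}$ is a multiple of $e^{(t_j-t_k)y}$, (4.3) gives
$$\int p_{ij}h_{ik}=0\quad\text{for all }j,k,\qquad\int_{-\infty}^{t_k}p_{ik}(1+h_{ik})=\tau. \tag{4.4}$$
Put
$$L_k(y)=\prod_i\{1+h_{ik}(y_i)\},\qquad\zeta_k=L_k-1,\qquad\zeta=\sum_k|\zeta_k|.$$
The sets $E_k$ are disjoint, so for every $S\subset\{1,\dots,J\}$,
$$\prod_{k\in S}L_k(y)=\prod_i\Big\{1+\sum_{k\in S}h_{ik}(y_i)\Big\}. \tag{4.5}$$

**Step 2. Moments.** Consider any product law under which every $h_{ik}(y_i)$ is centered and $P(y_i\in E_k)\le w/(\rho J)$. Every $P_j$ is such a law. Put $\lambda=128JD$. By the assumption on $b$, both $\lambda bJ^2/w$ and $\lambda^2Tb^2J^3/w$ can be made as small as we wish by decreasing $c$.

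For $|t|\ge1$ and $|th|\le1/2$, we have $(1+h)^t\le1+th+Ct^2h^2$. Consequently
$$EL_k^{\pm\lambda}\le\exp(C\lambda^2Tb^2J^3/w)\le2.$$
For $1\le l\le2D$, we also have $|L_k-1|^l\le(2l/\lambda)^le^{\lambda|\log L_k|}$. Hence the $L^l$ norm of $\zeta_k$ is at most $16D/\lambda$, and
$$(E\zeta^l)^{1/l}\le1/8\le e^{-2},\qquad1\le l\le2D. \tag{4.6}$$

**Step 3. A signed approximation.** Let $\Pi$ be the orthogonal projection in $\mathbb R^J$ onto the polynomials of degree at most $D$, evaluated at $t_1,\dots,t_J$. By Markov's polynomial inequality, such a polynomial has absolute value at least half its supremum norm on $[0,w]$ throughout some interval of length $w/(4D^2)$. That interval contains at least $8D$ grid points. It follows that $\Pi_{jj}\le1/(2D)$, and hence $|\Pi_{jk}|\le1/(2D)$.

Let $|S|\le D$ and $d\in[-1,1]^S$. The vector $u=(\mathrm{Id}-\Pi_{SS})^{-1}d$ has entries bounded by two. Extend it by zero outside $S$. Then $(\mathrm{Id}-\Pi)u$ equals $d$ on $S$, has all entries in $[-1,1]$, and is annihilated by $\Pi$.

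Starting from $c_\emptyset=(1,\dots,1)$, we can therefore choose vectors $c_S\in[-1,1]^J$ recursively so that
$$c_S(j)=c_{S\setminus\{j\}}(j)\ \ (j\in S),\qquad\Pi c_S=0,\qquad1\le|S|\le D. \tag{4.7}$$
Write $\zeta_S=\prod_{k\in S}\zeta_k$, and define
$$R_j=\sum_{S\not\ni j,\ |S|\le D}c_S(j)\zeta_S,\qquad N_j=\sum_{1\le|S|\le D}c_S(j)\zeta_S,\qquad\mu=\frac1J\sum_jL_jR_jP_j.$$
The first identity in (4.7) gives $|L_jR_j-1-N_j|\le\zeta^{D+1}$. The second shows that, at each sample point, the vector $(N_j)_j$ is orthogonal to every polynomial in $t_j$ of degree at most $D$.

We now use moment matching for Gaussian mixtures, as in [19]. We have $dP_j/dP_1=\exp(u_j\xi-u_j^2/2)$, where $u_j=\sqrt m(t_j-t_1)\in[0,1/4]$ and $\xi$ is standard normal under $P_1$. Truncate its Hermite expansion at degree $D$. This gives a polynomial in $t_j$, with $L^2(P_1)$ error
$$\Big(\sum_{l>D}u_j^{2l}/l!\Big)^{1/2}\le4^{-D}.$$
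The polynomial part cancels in $\sum_jN_j\,dP_j/dP_1$. Also $|N_j|\le\sum_{l=1}^D\zeta^l$, which has $L^2(P_1)$ norm at most one by (4.6). The Cauchy–Schwarz inequality and (4.6) give
$$\|\mu-\bar P\|_1\le4^{-D}+e^{-2(D+1)}\le2e^{-D}. \tag{4.8}$$

**Step 4. From the signed measure to a mixture.** Fix $j$. Use (K) for the $i$th response with $p_i=p_{ij}(1+h_{ij})$, $E=\bigcup_{k\ne j}E_k$ and $t=t_j$. Let $\nu_j$ be the law of independent cards, the $i$th having density $p_i/\rho$ on $E$ and being blank otherwise. This is possible because $w\le\rho$. Put $h_{ik}(\partial)=0$, so that (4.6) also holds under $\nu_j$.

Let $S\not\ni j$. By (4.4) and (4.5), $(\prod_{k\in S}L_k)\nu_j$ is a product probability law. Its image under (K) is a product law whose $i$th factor has three properties:

- its density on $E$ is $p_i(1+\sum_{k\in S}h_{ik})$;
- it is proportional to $p_i$ on each of the two remaining pieces of the line;
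- it gives mass $\tau$ to $(-\infty,t_j]$.

These properties determine the factor. The probability density $p_i(1+\sum_{k\in S}h_{ik})$ has all three, by (4.4) and because each $E_k$ with $k\ne j$ lies on one side of $t_j$. The image is therefore $(\prod_{k\in S}L_k)L_jP_j$.

The function $R_j$ is a linear combination of these products. By linearity, the image of the signed measure $R_j\nu_j$ is $L_jR_jP_j$.

If $\zeta\le1/2$, then $R_j\ge0$. Otherwise its negative part is at most $\sum_{l=1}^D\zeta^l\le(2\zeta)^D$. By (4.6), the negative part of $R_j\nu_j$ has mass at most $e^{-D}$. Delete it, apply (K), and average over $j$. The result is a nonnegative mixture of product laws of the required kind. By (4.8), it is within $L^1$ distance $3e^{-D}$ of $\bar P$. Normalizing at most doubles this distance, and the total variation distance is half the $L^1$ distance. $\square$

### Proof of Theorem 2.3 and Corollary 2.4

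*Proof.* We may assume that $\Gamma_n>0$. Choose $w$ at which the minimum in (2.2) is at least $\Gamma_n/2$. Put $k=k(w)$ and $K=nk$, and take a $w$-shattered set $z_1,\dots,z_K$ with levels $r_1,\dots,r_K$.

The convex hull of the $2^K$ shattering vectors contains the cube $\prod_l[r_l-w,r_l+w]$, because its support function dominates that of the cube. Since $\mathcal G$ is convex, every point of the cube is realized by a function in $\mathcal G$.

Let $Z$ be uniform on $\{z_1,\dots,z_K\}$, and put $T=8(\log n)/k$. By Chernoff's bound, all $K$ strata have at most $T$ observations, except with probability at most $n^{-4}$. Put $w'=\min(w,\rho T^{-1/2})$ and $D=\lceil3\log n\rceil$. Since $k\le1$,
$$\min\{w',(w'/T)^{1/2}\}\ge c\,\Gamma_n/\log n.$$
Thus Lemma 4.4, with $w'$ in place of $w$, applies in each stratum after subtracting $r_l$.

Choose the values $g(z_l)-r_l$ independently and uniformly from $\{t_1,\dots,t_J\}$. For every design whose strata have size at most $T$, the resulting mixture of Gaussian laws with $\beta=b$ is within total variation distance $3Ke^{-D}$ of a mixture of null laws allowed by Definition 2.1. The average power of an exact test is therefore at most
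$$\alpha+3n^{-2}+n^{-4}\le\alpha+1/n.$$
Some choice of $g$ has power no larger than the average. This proves Theorem 2.3.

For the corollary, let $I$ be an exact interval, and apply the theorem to the test that rejects when $0\notin I$. Under the resulting Gaussian law, $I$ contains both $0$ and $b$ with probability at least $1-2\alpha-1/n$, which exceeds $1/2$ for large $n$. Hence $\Lambda_n\ge c\Gamma_n(\log n)^{-11}$.

Two Gaussian samples that differ only in having $\beta=0$ and $\beta=cn^{-1/2}$ are at total variation distance at most $c/2$. The same argument then gives $\Lambda_n\ge cn^{-1/2}$ for small $c$. The upper bound follows from Theorem 2.2. $\square$

### Proof of Theorem 3.1

*Proof.* Insert $k(w)\asymp\min(w^{-a}/n,1)$ in (2.2). For $a\le1$, the order of the supremum is found by equating the last two terms, at $w\asymp n^{-1/(2+a)}$. This gives $\Gamma_n\asymp n^{-3/(4+2a)}$. For $a>1$, it is found by equating the first two terms, which gives $\Gamma_n\asymp n^{-1/(1+a)}$. Parts (i) and (ii) follow from Theorem 2.2 and Corollary 2.4.

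For the Hölder ball, disjoint bumps give $\mathrm{fat}(w)\ge cw^{-d/r}$. Conversely, if $K$ points are $w$-shattered, the Varshamov–Gilbert bound gives $e^{cK}$ functions that are $cw$ apart in $L^1$ of the uniform law on those points. The Hölder ball has uniform metric entropy $O(w^{-d/r})$ [20, Theorem 2.7.1], and the linear term adds $O(\log(1/w))$. Hence $\mathrm{fat}(w)\le Cw^{-d/r}$. $\square$

For Theorem 3.2 we need the up-right matching theorem in its dual form. Its lower bound is due to Shor [21], and its upper bound to Leighton and Shor [22] and Rhee and Talagrand [23]. If $(U_i,V_i)$, $1\le i\le N$, are independent uniform points in a rectangle, and the $e_i$ are independent fair signs, then for $N\ge2$,
$$E\sup_{\theta\ \mathrm{nondecreasing}}\ \sum_{i=1}^Ne_iI\{V_i\le\theta(U_i)\}\asymp N^{1/2}(\log N)^{3/4}. \tag{4.9}$$

### Proof of Theorem 3.2

*Proof.* **Step 1. The upper bound.** The monotone class has $L^1$ entropy $O(1/w)$ under every probability law [20, Theorem 2.7.5]. As in the preceding proof, both classes therefore have $\gamma=O(n^{-1/2})$, and so $s^2=o(n^{-1/2})$. By (4.2), it suffices to show that $\Omega\le Cn^{-1/2}(\log n)^{3/4}$ with probability at least $1-C/n$.

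Fix the design and a vector of linear coefficients. Let $Y_i'$ be $Y_i$ minus the corresponding linear term. In the Lipschitz case, also add $U_i$ to $Y_i'$ and replace $\theta(u)$ by the nondecreasing function $\theta(u)+u$. For fixed weights $|a_i|\le2$, consider
$$\Xi=\sup_\theta\Big|\sum_i\delta_ia_i[I\{Y_i'\le\theta(U_i)\}-P\{Y_i'\le\theta(U_i)\}]\Big|,$$
where $\theta$ ranges over nondecreasing functions with values in $[-3,3]$.

Symmetrize the sum. The observations outside $[-3,3]$ contribute $O(\sqrt n)$ in expectation. Assign the indices at random to $\lceil6A\rceil$ groups. Since the densities are at most $A$, the observations of one group that lie in $[-3,3]$ can be generated by thinning independent uniform variables on $[-3,3]$. The contraction principle removes the thinning and the weights. The remaining supremum depends on the $U_i$ only through their order, and breaking ties can only increase it. Thus (4.9) gives $E\Xi\le C\sqrt n(\log n)^{3/4}$.

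By the bounded differences inequality, the same bound holds for $\Xi$ with probability at least $1-C/n$, simultaneously for $a=v$, for $a\equiv1$, and for all coefficient vectors in a grid of mesh $1/n$. Rounding a coefficient vector to this grid changes an indicator by at most
$$I\{Y_i'\le\theta(U_i)+p/n\}-I\{Y_i'\le\theta(U_i)-p/n\}.$$
The sum of these differences has mean $O(1)$, and its deviation is controlled by the case $a\equiv1$. This proves the upper bound.

For the lower bound, subtract $\theta_0(U_i)$ from the responses. Every $1$-Lipschitz function $\eta$ with $|\eta|\le1/2$ is then an admissible null quantile function. Put
$$w=n^{-0.49},\quad M=\lceil n^{0.03}\rceil,\quad W=(2M+1)w,\quad H=1/\lceil n^{0.4}\rceil,\quad f_0=\varphi_\tau(0).$$

**Step 2. One diamond.** Consider finitely many points $(u,y)$ in the diamond $|u|+|y|<w$, each with a mark $x\in\{-1,1\}$. Choose a $1$-Lipschitz function $\eta$ with $\eta(\pm w)=0$, whose graph avoids the points, to maximize $\sum xI\{y\le\eta(u)\}$. The reflection $(x,y,\eta)\mapsto(-x,-y,-\eta)$ maps maximizers to maximizers. By tossing a fair coin, we make the rule equivariant in law under this reflection.

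Let the points form a Poisson process of intensity $\nu=nf_0/\rho$ with fair marks. Add a point at $(u,y)$ with mark $x$, which is ignored if it lies outside the diamond, and define
$$\kappa(x,u)=\int[P\{y\le\eta(u)\}-I(y\le0)]\,dy,\qquad b=\frac1{2w}\int_{-w}^w\kappa(1,u)\,du.$$
We have $|\kappa|\le w$, and equivariance gives $\kappa(-x,u)=-\kappa(x,u)$. By the Mecke formula, $2w\nu b$ is the expected value of the maximum.

A rotation through $45^\circ$ turns this maximization into the one in (4.9). The mean number of points is $2\nu w^2\asymp n^{0.02}$. Hence
$$b\asymp n^{-1/2}(\log n)^{3/4}. \tag{4.10}$$
We take $b_n=b$. Given the design, the Gaussian alternative $P$ has marginal densities $p_i(y)=\varphi_\tau(y-bx_i)$.

**Step 3. The null mixture.** Draw independent cards $V_i$, each with density $p_i/\rho$ on $E=[-W,W]$ and blank otherwise. Divide $[0,1]$ into blocks of length $H$. Independently in each block, choose $m$ uniformly from $\{-M,\dots,M\}$ and $t$ uniformly from $[0,2w)$. Start from the curve
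$$\eta_m(u)=2wm\min\{1,\ \mathrm{dist}(u,\text{ends of the block})/W\}.$$
Along the level $2wm$, place diamonds whose side vertices have abscissae in $t+2w\mathbb Z$. Keep those at distance at least $W$ from both ends of the block. In each of them, replace the curve by the maximizer of Step 2 for the points $(U_i,V_i)$ with marks $x_i$.

The resulting function $\eta$ is $1$-Lipschitz on $[0,1]$, and $|\eta|\le W$. Draw the responses by (K), with densities $p_i$ and thresholds $\eta(U_i)$. For each design, their law $Q$ is a mixture of null laws. Under both $P$ and $Q$, the blocks are independent given the design.

**Step 4. The divergence.** Consider one block. Let $\mathcal F$ record the design, which responses fall in $E$, and their values. This information has the same law under $P$ and $Q$. The other responses also have the same law under both, once we know on which side of $E$ each one falls.

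Under $P$, these responses fall to the left independently, with probabilities $r_i=\tau+O(W)$. Under $Q$, given also the cards and $\eta$, they do so independently with probabilities
$$r_i+a_i=\frac{\tau-\rho I\{V_i\ne\partial,\ V_i\le\eta(U_i)\}}{1-\rho I(V_i\ne\partial)}.$$
By Parseval's identity, the conditional chi-square divergence of $Q$ from $P$ in the block is
$$\sum_{S\ne\emptyset}\frac{\{E_Q(\prod_{i\in S}a_i\mid\mathcal F)\}^2}{\prod_{i\in S}r_i(1-r_i)}, \tag{4.11}$$
where $S$ ranges over sets of indices in the block whose responses lie outside $E$.

We have $|a_i|\le C\{W+I(V_i\ne\partial)\}$. Given $\mathcal F$, the cards of these indices are independent, and each is nonblank with probability $O(W)$. The term indexed by $S$ is therefore at most $(CW^2)^{|S|}$. After summing over blocks and averaging over the design, the terms with $|S|\ge2$ contribute at most
$$H^{-1}\sum_{l\ge2}(CnHW^2)^l/l!=O(n^2HW^4)=o(1). \tag{4.12}$$

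**Step 5. The first-order terms.** Take $S=\{i\}$. By Jensen's inequality, we may condition further on all cards other than $V_i$. Define
$$d_i=\int_{-W}^W[\Pr\{y\le\eta(U_i)\mid V_i=y,\text{ other cards, design}\}-I(y\le0)]\,dy.$$
Since $p_i=f_0+O(W)$ on $E$ and $P(Y_i\le0)=\tau-f_0bx_i+O(b^2)$, the conditional mean of $a_i$ is
$$\frac{f_0(bx_i-d_i)+O(W^2)}{P(Y_i\notin E)}.$$
As $nW^4\to0$, it remains to show that $E(d_i-bx_i)^2=o(1/n)$.

The average of $\eta_m(U_i)$ over $m$ is zero. Hence $d_i$ is the average of the $2M+1$ quantities $d_{im}$ obtained by fixing $m$ and replacing $I(y\le0)$ with $I\{y\le\eta_m(U_i)\}$. Each satisfies $|d_{im}|\le w$. The point $U_i$ lies within $W+2w$ of the end of a block with probability $O(W/H)$. That event contributes $O(w^2W/H)=O(n^{-1.04})$.

For any other value of $U_i$, and given $(x_i,U_i)$, the quantity $d_{im}$ depends only on the other marked cards in the rectangle
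$$[U_i-2w,U_i+2w]\times(2wm-w,2wm+w).$$
These rectangles are disjoint. On their union, after averaging over the rest of the design, the cards form a binomial process of intensity $\nu\{1+O(W)\}$, whose marks are fair up to $O(W)$. The union has area $O(wW)$. By Poisson approximation, this process is within total variation distance
$$O(nw^2W^2+nwW^2)=O(n^{-0.41})$$
of the Poisson process of Step 2.

Under that Poisson process the $d_{im}$ are independent. Because the offset $t$ is uniform, each has mean $bx_i$. Altogether,
$$E(d_i-bx_i)^2\le C(w^2/M+w^2n^{-0.41}+n^{-1.04})=O(n^{-1.01}). \tag{4.13}$$

The Kullback–Leibler divergence is additive over independent blocks and is at most the chi-square divergence. By (4.11)–(4.13), its average over the design tends to zero. Pinsker's inequality now shows that every exact test has power at most $\alpha+o(1)$ at $\beta=b$. Every exact interval therefore contains both $0$ and $b$ with probability at least $1-2\alpha-o(1)$. With (4.10), this completes the proof. $\square$
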